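# Recovering gene networks between cell types from bulk gene expression data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cell types in a tissue regulate one another, yet estimators of gene networks from bulk expression data treat them as independent. There is an obstacle to doing otherwise: bulk covariances cannot tell whether two associated genes act in cell types $k$ and $l$ or in cell types $l$ and $k$. We show that higher cumulants overcome this obstacle when cell types interact through independent additive signals, called programs. The number of programs, their loadings and distributions, and the expression law within each cell type are all unknown. In this model, nonnegativity of expression suffices to identify the entire joint distribution of all genes in all cell types. Separated programs involving $s$ of $p$ genes can be estimated from $n$ bulk samples at the rate $\sqrt{s\log(ep/s)/n}$, which is minimax optimal even if every cell type is sorted and measured separately. Consequently, well-conditioned linear non-Gaussian acyclic networks of bounded degree, with edges within and between cell types, can be recovered from $O(\log p)$ bulk samples. When ancestor sets are bounded and sixth cumulants are positive, we give an algorithm that runs in time $O(np^2)$.

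Keywords: bulk RNA-seq; cell-cell communication; cumulants; deconvolution; identifiability; minimax estimation.

# 1 Introduction

Many disease mechanisms involve more than one cell type. In neurodegeneration, for example, activated microglia release cytokines that drive astrocytes into a neurotoxic state (Liddelow et al., 2017). Describing such a mechanism requires a network whose nodes are pairs of a gene and a cell type. Coordinated expression across cell types can be studied with single cell data (Jerby-Arnon and Regev, 2022). However, many of the largest cohorts have only bulk measurements, which record a weighted sum over cell types.

Su, Zhang and Zhao (2024) showed that variation in cell type proportions makes the network *within* each cell type estimable from bulk data. Their method, `CSNet`, regresses products of residuals on squared proportions. It assumes independent cell types, as does the subsequent work of Cai et al. (2022). The methods bMIND (Wang et al., 2021) and Unico (Chen et al., 2025) allow covariance between cell types, but work one gene at a time. Naveh et al. (2026) bound the accuracy with which such per-gene methods can predict an individual's cell-type-specific expression. Luo et al. (2026) study when causal relations among genes survive aggregation over cells. These works do not recover a network between different genes in different cell types.

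Su et al. (2024, Section 6) suggest handling dependence by adding cross products of proportions to their regression. As we explain in Section 2.1, this recovers only the symmetric part of each cross-covariance matrix. The same difficulty is known in econometrics, where random coefficient systems with common regressors are not point identified (Masten, 2018). Some structure is therefore necessary.

In this paper, we keep the distribution-free model of Su et al. within cell types and add independent signals that may be shared among them. We prove three results. First, the signals are identified with no genericity or sparsity condition, and for nonnegative expression so is the full joint law. Second, their loadings can be estimated at the minimax rate of the experiment in which all cell types are observed separately. Third, directed networks within and between cell types can be learned from a logarithmic number of samples, with no faithfulness assumption.

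Our approach draws on independent component analysis (ICA; Kagan et al., 1973; Eriksson and Koivunen, 2004) and non-Gaussian causal discovery (Shimizu et al., 2006, 2011; Wang and Drton, 2020). The closest quantitative results are the following two. Auddy and Yuan (2023) obtain the minimax rate for square ICA with nonzero kurtosis. Ma et al. (2016) decompose tensors with separated components, using an order that grows with the desired accuracy. Both use the full tensor, whereas bulk data reveal the values of a cumulant tensor only at rank-one matrices. Our main technical result, Lemma A1.1, shows that these values determine the components with a Lipschitz constant free of the dimension and of the number of components. It remains valid in the presence of arbitrary within-cell-type terms.

Section 2 presents the model and the estimators, Section 3 states their properties, and Section 4 discusses limitations. All proofs are in the supplement.

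# 2 Model and Estimation

## 2.1 Problem formulation

Write $[m]=\{1,\ldots,m\}$ and let $e_j$ be a standard basis vector. We use $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_{\max}$ for the largest absolute entry. The sub-exponential norm is $\|\xi\|_{\psi_1}=\sup_{q\ge1}q^{-1}(\mathbb E|\xi|^q)^{1/q}$.

Let $X_i\in\mathbb R^{p\times K}$ hold the expression of $p\geq2$ genes in $K$ cell types for sample $i$. We observe the proportion vector $\pi_i$ and the bulk profile
$$x_i=X_i\pi_i,\qquad i\in[n].\tag{1}$$
The pairs $(X_i,\pi_i)$ are independent copies of $(X,\pi)$. Unless stated otherwise, $X$ is independent of $\pi$. We refer to $X_1,\ldots,X_n$ as the *sorted data*.

Let $\Sigma$ be the $Kp\times Kp$ covariance of $X$, with block $\Sigma^{(k,l)}=\mathrm{Cov}(Xe_k,Xe_l)$. Then
$$\mathrm{Cov}(x\mid\pi)=\sum_k\pi_k^2\Sigma^{(k,k)}+\sum_{k<l}\pi_k\pi_l\{\Sigma^{(k,l)}+\Sigma^{(k,l)\top}\}.\tag{2}$$
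Hence second moments cannot separate $\Sigma^{(k,l)}_{jj'}$ from $\Sigma^{(k,l)}_{j'j}$. Without a model, the whole bulk distribution cannot separate them either.

**Example 1.** Let $p=K=2$, let $O_\theta$ be the rotation through a uniformly distributed angle $\theta$, and put $O'_\theta=O_\theta\,\mathrm{diag}(1,-1)$. The matrices $\mathbf 1\mathbf 1^\top+O_\theta$ and $\mathbf 1\mathbf 1^\top+O'_\theta$ are nonnegative and non-Gaussian. For every $\pi$, both give a bulk profile that is uniform on the same circle. Yet gene 1 in cell type 1 and gene 2 in cell type 2 have correlation $1$ in the first model and $-1$ in the second.

We consider the model
$$X=M+\sum_{a=1}^r\xi_aA_a+E+G.\tag{3}$$
Here $M$ is the mean, and $\xi_1,\ldots,\xi_r,E,G$ are independent, centered and sub-exponential. The terms are as follows.

- The matrix $E$ has independent columns. Those in a specified set $\mathcal K\subseteq[K]$ have otherwise arbitrary laws on $\mathbb R^p$, and the others are zero.
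- The *programs* $A_a\in\mathbb R^{p\times K}$ are fixed, with $\|A_a\|_F=1$. No two are proportional. None is confined to a single column $k\in\mathcal K$, since it could then be absorbed into $E$.
- The *activities* $\xi_a$ are non-Gaussian. Throughout, constants count as Gaussian.
- The matrix $G$ is Gaussian with arbitrary covariance, possibly zero.

Only $\mathcal K$ is known, and $r$ may exceed $Kp$. The model of Su et al. (2024) is the case $\mathcal K=[K]$, $r=0$, $G=0$. Their simulations generate correlation by letting genes share independent gamma variables, following Ronning (1977). The sum in (3) lets cell types share such variables too. With Gaussian activities, this sum would give the covariance regression of Hoff and Niu (2012), in which the programs are not identified.

An important special case is a directed network on the nodes $v=(j,k)\in[p]\times[K]$:
$$X=M+Z+G,\qquad Z_v=\sum_bB_{vb}Z_b+\varepsilon_v.\tag{4}$$
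The errors $\varepsilon_v$ are independent, centered, sub-exponential and non-Gaussian. The graph with an edge $b\to v$ whenever $B_{vb}\ne0$ is acyclic, and $G$ represents Gaussian noise or confounding. Let $L=(I-B)^{-1}$, and view its $b$th column $L_b$ as a $p\times K$ matrix. Then (4) has the form (3), with $\mathcal K=\emptyset$ and $A_b=L_b/\|L_b\|_F$.

## 2.2 Estimating the programs with large $p$

For fixed $t\in\mathbb R^p$ and $\pi\in\mathbb R^K$, let $T_m(t,\pi)=\mathrm{cum}_m(t^\top X\pi)$ be the $m$th cumulant. It is a homogeneous polynomial of degree $m$ in each argument. For $m\ge3$, model (3) gives
$$T_m(t,\pi)=\sum_a\mathrm{cum}_m(\xi_a)(t^\top A_a\pi)^m+\sum_{k\in\mathcal K}\pi_k^m\,\mathrm{cum}_m(t^\top Ee_k).\tag{5}$$

We estimate $T_m$ by extending the `CSNet` regressions to higher powers and applying the median-of-means device (Lugosi and Mendelson, 2019). Form $J$ disjoint blocks of $\lfloor n/J\rfloor$ samples. Within a block, regress $t^\top x_i$ on $\pi_i$ to obtain residuals $\hat z_i$. For $2\le l\le m$, regress $\hat z_i^l$ on the monomials of degree $l$ in $\pi_i$. Evaluate the fitted polynomials at $\pi$ and convert these central moments to a cumulant. Let $\hat T_m(t,\pi)$ be the median of the $J$ results.

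Given a class $\mathcal P$ of models, we take $\hat P\in\mathcal P$ to minimize, within $n^{-1/2}$, the criterion
$$\max_{m_0\le m\le m_1}\ \max_{(t,\pi)\in\mathcal N}\ |T_m^P(t,\pi)-\hat T_m(t,\pi)|.\tag{6}$$
In $\mathcal N$, the vector $\pi$ runs over a net of the unit sphere of $\mathbb R^K$. The vector $t$ runs over nets of the unit spheres of all coordinate subspaces of dimension $\min(Rs,p)$. All nets are smallest ones of geodesic mesh $1/(4m_1)$. Here $s$ is the sparsity level and $m_0,m_1,R$ are constants. Fitting robust directional moments on a net follows Auddy and Yuan (2023). We denote the programs of $\hat P$ by $\hat A_1,\ldots,\hat A_{\hat r}$.

## 2.3 Estimating a directed network

For model (4), we give an explicit procedure that repeatedly finds and removes source nodes, as in Shimizu et al. (2011). The usual residual tests are unavailable, because different genes in different cell types are never observed jointly. We use instead the fact that $T_6$ agrees with a single sixth power, to high order, at a source node.

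For nodes $v=(j,k)$ and $v'=(j',k')$, let $\mathcal J_{vv'}T=(c_{il})_{0\le i,l\le2}$ be the array of coefficients of $y^iz^l$ in $T(e_j+ye_{j'},e_k+ze_{k'})$. Given such an array, define
$$\hat w=c_{00},\qquad\hat\beta=\frac{c_{10}}{6c_{00}},\qquad\hat\chi=\frac{c_{01}}{6c_{00}},\qquad\hat\vartheta=\frac{c_{11}}{6c_{00}}-5\hat\beta\hat\chi.\tag{7}$$
The *defect* of the array is its largest absolute difference from the corresponding nine coefficients of $\hat w(1+\hat\beta y+\hat\chi z+\hat\vartheta yz)^6$. The defect is infinite if $c_{00}\le0$. We estimate $\mathcal J_{vv'}T_6$ by interpolating $\hat T_6$ on the grid $y,z\in\{0,\ldots,6\}$, and call the result $\hat{\mathbf c}_{vv'}$.

---

**Algorithm 1** Directed network estimation from bulk data

**Input:** The arrays $\hat{\mathbf c}_{vv'}$, a number of rounds $h$, and a constant $\Theta>1$.

Set $U=\emptyset$ and $\tau_\ell=\Theta^{2\ell}\sqrt{\log p/n}$. For $\ell=1,\ldots,h$:

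**Step 1:** For each $v\notin U$ and each $v'$, compute
$$\mathbf c_{vv'}=\hat{\mathbf c}_{vv'}-\sum_{b\in U}\hat w_b\,\mathcal J_{vv'}(t^\top\hat L_b\pi)^6.$$

**Step 2:** Accept $v$ if $\mathbf c_{vv'}$ has defect at most $\tau_\ell$ for every $v'$. For an accepted $v$, apply (7) to $\mathbf c_{vv}$ and set $\hat w_v=\hat w$ and $\hat L_{vv}=1$. For $v'\ne v$, apply (7) to $\mathbf c_{vv'}$ and set $\hat L_{v'v}=\hat\vartheta\,\mathbf 1\{|\hat\vartheta|>\Theta\tau_\ell\}$.

**Step 3:** Add all accepted nodes to $U$.

**Output:** $\hat L$ and $\hat B=I-\hat L^{-1}$.

---

When $G=0$, we also solve $\sum_b\hat L_{vb}^2\hat q_b=\hat T_2(e_j,e_k)$, $v=(j,k)$, for the error variances $\hat q_b$. We then set $\hat\Sigma=\hat L\,\mathrm{diag}(\hat q)\hat L^\top$.

## 2.4 Time complexity and parameter tuning

Algorithm 1 uses regressions for $O(p^2)$ directions $t$. On the event in Theorem 3.4, each sum in its first step has at most $h$ nonzero terms. The cost is thus $O(np^2)$ for fixed $K$ and $h$, the same order as a sample covariance matrix. Estimator (6) applies much more widely, but we do not claim that it can be computed in polynomial time.

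We take $J=\lceil C_0s\log(ep/s)\rceil$ in (6) and $J=\lceil C_0\log p\rceil$ in Algorithm 1. The constants $C_0$ and $\Theta$ must be sufficiently large. The values of $m_0$, $R$ and $m_1$ come from Lemmas A1.1 and A1.2.

# 3 Theoretical Properties

Positive constants $c,C$ may depend on $K$, the law of $\pi$, and the constants in the assumptions and tuning rules. They never depend on $n,p,r$ or the sparsity parameters $s,\zeta,s_p$.

**Assumption 1.** *The support of $\pi$ contains a nonempty relatively open subset of the simplex.*

This holds for Dirichlet proportions. The open set can be small, so no sample needs to be nearly pure.

**Theorem 3.1.** *Under Assumption 1, suppose that two models of the form (3), with the same $\mathcal K$, give the same law of $(x,\pi)$.*

*(a) They have the same programs, up to order and sign. If both have the form (4), they have the same $B$.*

*(b) If $X$ is entrywise nonnegative in both, they give the same law of $X$. In particular, every $\Sigma^{(k,l)}$ is identified.*

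*(c) Let $\mathcal K=\emptyset$ and drop the independence of $X$ and $\pi$. Suppose that (3) holds conditionally on $\pi$, with fixed programs, but with $M$ and the laws of the $\xi_a$ and $G$ depending arbitrarily on $\pi$. Then the two models have the same programs of rank at least two, up to order and sign.*

There is no exceptional set of parameters in Theorem 3.1. In part (b), non-Gaussianity is automatic: each nondegenerate activity in a nonnegative model is bounded on one side. Part (c) allows disease to change both composition and program activity. Its rank condition cannot be dropped. For positive vectors $v,v'$, the programs $uv^\top$ and $uv'^\top$ are interchangeable after multiplying the activity by $v^\top\pi/v'^\top\pi$.

Next we quantify these conditions. Write $\mathrm{dist}(A,A')=\min_\pm\|A\pm A'\|_F$.

**Assumption 2.** *For constants $\gamma,\nu>0$, $\Lambda\ge1$ and $\delta\in(0,1/2]$, the following hold for all $Y\in\mathbb R^{p\times K}$.*

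*(i) Each $\xi_a$ has $\|\xi_a\|_{\psi_1}\le\gamma$ and Wasserstein-1 distance at least $\nu$ from every Gaussian law. Also, $\|\langle E+G,Y\rangle\|_{\psi_1}\le\gamma\|Y\|_F$.*

*(ii) We have $\sum_a\langle A_a,Y\rangle^2\le\Lambda\|Y\|_F^2$. Moreover, $\mathrm{dist}(A_a,A_b)\ge\delta$ for $a\ne b$, and $\|A_a(I-e_ke_k^\top)\|_F\ge\delta$ for $k\in\mathcal K$.*

*(iii) Each $A_a$ has a set of at most $s$ rows, called its core, outside which its Frobenius norm is at most $\zeta$.*

The first two conditions in (ii) are those of Ma et al. (2016). They permit heavily overlapping and linearly dependent programs. Condition (iii) is approximate sparsity, with $s\in[p]$, and is vacuous when $s=p$. Let $\mathcal P(s,\zeta)$ be the class of models satisfying Assumption 2. Define
$$\mathrm{loss}=\min_\iota\max_a\mathrm{dist}(\hat A_{\iota(a)},A_a),$$
where $\iota$ runs over permutations. The loss is infinite if $\hat r\ne r$.

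**Theorem 3.2.** *Suppose Assumption 1 holds, and let $\epsilon_n=\sqrt{s\log(ep/s)/n}$.*

*(a) Let $\mathcal P\subseteq\mathcal P(s,\zeta)$ contain the true model, and suppose $\epsilon_n+\zeta\le c$. With probability at least $1-\exp\{-s\log(ep/s)\}$, estimator (6) satisfies*
$$\hat r=r\qquad\text{and}\qquad\mathrm{loss}\le C(\epsilon_n+\zeta).$$

*(b) Let $K\ge2$, $2\le s\le p$ and $\epsilon_n\le1$, and suppose some activity law satisfies Assumption 2(i). For every estimator based on the sorted data, there is a model in $\mathcal P(s,0)$ under which $\mathrm{loss}\ge c\epsilon_n$ with probability at least $c$.*

Thus, over $\mathcal P(s,0)$, sorting the cells improves the minimax error by at most a constant factor. Part (a) also applies when $K=1$ and $\mathcal K=\emptyset$. There it extends the rate of Auddy and Yuan (2023) to sparse and overcomplete ICA with no kurtosis condition, under a stronger tail assumption.

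The cumulant order cannot be chosen independently of $\Lambda$ and $\delta$. To see this, take the $N$ programs $O_\theta/\sqrt2$ at the angles $180a/N$ degrees, $a\in[N]$, with identically distributed symmetric activities. Compare them with the corresponding programs $O'_\theta/\sqrt2$. For even $m<2N$, the sum of $\cos^m(\theta+\phi)$ over these angles does not depend on $\phi$. The two models therefore have the same $T_m$ for all $m<2N$.

**Corollary 3.3.** *Suppose Assumption 1 holds. Consider the models (4) in which each node has at most $d$ neighbors, $\|I-B\|\le\kappa$, $\|L\|\le\kappa$, and the errors and $G$ satisfy Assumption 2(i). Here $d\ge1$ and $\kappa>1$ are constants. If $n\ge C\log p$, estimator (6) over this class, with a suitable $s$, satisfies*
$$\|\hat B-B\|_{\max}\le C(\log p/n)^c$$
*with probability at least $1-1/p$.*

If nonzero coefficients are bounded away from zero, thresholding $\hat B$ recovers every edge, its direction and both of its cell types from $O(\log p)$ samples. The network may have any depth. We now turn to Algorithm 1.

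**Assumption 3.** *In model (4), each node has fewer than $h$ proper ancestors, where $h$ is a constant, and at most $s_p$ descendants including itself. For constants $\gamma,\nu>0$, we have $\|B\|_{\max}\le\gamma$, $\|\varepsilon_v\|_{\psi_1}\le\gamma$, $\mathrm{Var}(G_v)\le\gamma$ and $\mathrm{cum}_6(\varepsilon_v)\ge\nu$.*

Since $s_p$ may grow, a regulator can have many targets. Gamma, Poisson and negative binomial laws all have positive sixth cumulant.

**Theorem 3.4.** *Under Assumptions 1 and 3 and $n\ge C\log p$, with probability at least $1-1/p$, Algorithm 1 satisfies*
$$\|\hat B-B\|_{\max}\le C\sqrt{\log p/n}.$$
*If $G=0$, then on the same event $\hat\Sigma$ is positive definite and*
$$\|\hat\Sigma-\Sigma\|_{\max}\le C\sqrt{\log p/n},\qquad\|\hat\Sigma-\Sigma\|\le Cs_p\sqrt{\log p/n}.$$

The spectral bound has the order obtained by Su et al. (2024) for one exactly sparse cell type, and here it covers all cross-covariances as well. The theorem needs no lower bound on edge strengths and allows effects along different paths to cancel. If all nonzero $|B_{vb}|$ exceed $2C\sqrt{\log p/n}$, thresholding at $C\sqrt{\log p/n}$ recovers the directed graph exactly.

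# 4 Discussion

We close with three limitations. First, the model for dependence between cell types is a substantive assumption, and identification holds within that model. Example 1 has two uncorrelated but dependent activities, so independence cannot be weakened to zero correlation. Model (3) permits nonlinear regulation within cell types through $E$, but model (4) does not. Luo et al. (2026) report departures from linearity in real expression data.

Second, the results concern rates for fixed $K$. The constants and the order $m_0$ supplied by our proofs are large, and even sixth cumulants are difficult to estimate in cohorts of a few hundred. We have not conducted numerical experiments.

Finally, proportions are taken as known. In the general model we prove a rate for the programs, but only identification for the covariance. The covariance rate uses the acyclic structure in Assumption 3.

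---

# Supplementary Materials

# A1 Proofs of Main Results

## A1.1 Technical Lemmas

We use the theorem of Marcinkiewicz (1939) in the following form: a sub-exponential variable with only finitely many nonzero cumulants is Gaussian. The three lemmas below are proved in Sections A1.6 and A1.7.

The first lemma compares two finite families of weighted unit matrices, each satisfying Assumption 2(ii)–(iii). Set
$$\eta=1/(14\sqrt K),\qquad\rho=\min(\delta/3,\eta).$$
Call members of different families *partners* if their distance is less than $\rho$. No matrix has two partners, since $2\rho<\delta$. If a matrix has none, add a copy of it to the other family with weight zero.

Relabel and change signs, adjusting weights accordingly. This gives pairs $(A_a,A'_a)$ with weights $(w_a,w'_a)$ and $d_a=\|A_a-A'_a\|_F<\rho$. Matrices in different pairs have distance at least $\rho$, and
$$\sum_a\{\langle A_a,Y\rangle^2+\langle A'_a,Y\rangle^2\}\le4\Lambda\|Y\|_F^2.\tag{S1}$$
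The pairing does not depend on the weights. Let $\|D\|_{(s)}$ denote the supremum of $|D(t,\pi)|$ over unit vectors $t,\pi$ such that $t$ has at most $s$ nonzero entries.

**Lemma A1.1.** *There are integers $m_0\ge3$ and $R$, depending only on $K,\Lambda,\delta$, with the following property. Let $m\ge m_0$, let all weights be bounded in absolute value by $\bar w$, and put*
$$D(t,\pi)=\sum_a\{w_a(t^\top A_a\pi)^m-w'_a(t^\top A'_a\pi)^m\}+\sum_{k\in\mathcal K}\pi_k^mP_k(t),$$
*where the $P_k$ are arbitrary homogeneous polynomials of degree $m$. Then*
$$\Delta:=\max_a\{|w_a-w'_a|+\max(|w_a|,|w'_a|)d_a\}\le C_m\{\|D\|_{(Rs)}+\bar w\zeta\},$$
*where $C_m$ depends only on $m,K,\Lambda,\delta$.*

A qualitative antecedent is the linear independence of high powers of pairwise nonproportional polynomials (Newman and Slater, 1979). There the required power grows with the number of polynomials.

**Lemma A1.2.** *Given $\gamma,\nu,m_0$, there are $m_1\ge m_0$ and $\underline w>0$ such that every activity satisfying Assumption 2(i) has $|\mathrm{cum}_m(\xi)|\ge\underline w$ for some $m\in[m_0,m_1]$.*

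**Lemma A1.3.** *Suppose Assumption 1 holds and fix $m_1$. Let $\mathcal T$ be a finite set of pairs $(t,\pi)$ on which $\|\pi\|$ and $\max_k\|t^\top(X-M)e_k\|_{\psi_1}$ are bounded by a constant. If $n\ge CJ$, then with probability at least $1-m_1|\mathcal T|e^{-J/8}$,*
$$\max_{2\le m\le m_1}\max_{(t,\pi)\in\mathcal T}|\hat T_m(t,\pi)-T_m(t,\pi)|\le C\sqrt{J/n}.$$

## A1.2 Proof of Theorem 3.1

Primes denote the second model.

**Part (a).** The conditional cumulants agree for almost every $\pi$. By continuity, Assumption 1 and homogeneity, $T_m=T'_m$ everywhere. Likewise $M=M'$.

The two finite families satisfy Assumption 2(ii)–(iii) with $\Lambda=\max(r,r',1)$, some $\delta>0$, $s=p$ and $\zeta=0$. By (5) and Lemma A1.1, $\Delta=0$ for every $m\ge m_0$, with the $m$th cumulants as weights. By Marcinkiewicz's theorem, each program in either model has a nonzero weight at some such $m$. Its partner then has the same nonzero weight, so is a program of the other model, and $d_a=0$. Thus the programs coincide, and
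$$\mathrm{cum}_m(\xi_a)=\mathrm{cum}_m(\xi'_a),\qquad m\ge m_0.\tag{S2}$$

In model (4), we obtain $L'_v=c_vL_{\iota(v)}$ for a permutation $\iota$. Since $L'_{vv}=1$, we have $L_{v\iota(v)}\ne0$. So $\iota(v)$ is $v$ or an ancestor of $v$, for every $v$. Acyclicity forces $\iota$ to be the identity. Hence $c_v=1$ and $B'=B$.

**Part (b).** A finite sum of independent variables is bounded below only if each summand is. Therefore $G=G'=0$. Choose the sign of $A_a=A'_a$ so that it has a positive entry. Then $\xi_a$ and $\xi'_a$ are both bounded below.

The function $f(z)=\log\mathbb Ee^{-z\xi_a}-\log\mathbb Ee^{-z\xi'_a}$ is real analytic on an open interval containing $[0,\infty)$. By (S2), it is a polynomial. For $z>0$, both logarithms lie between $0$ and a constant multiple of $z$, so $f$ has degree at most one. As $f(0)=f'(0)=0$, it vanishes. Thus $\xi_a$ and $\xi'_a$ have the same law.

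Since $G=0$, equation (5) also holds for $m=2$. Setting $\pi=e_k$ identifies all cumulants of $t^\top Ee_k$. These determine the sub-exponential law of $Ee_k$. Independence now determines the law of $X$.

**Part (c).** Suppose $A$ has rank at least two and $A\pi,A^*\pi$ are linearly dependent for every $\pi$. Fix $\pi$ with $A\pi\ne0$ and write $A^*\pi=\lambda A\pi$. If $A\pi'$ is independent of $A\pi$, considering $\pi'$ and $\pi+\pi'$ shows that $A^*\pi'=\lambda A\pi'$. Such $\pi'$ are dense, so $A^*=\lambda A$.

Now suppose that a program $A_a$ of rank at least two is proportional to no program of the other model. By the preceding paragraph, outside the zero set of a nonzero homogeneous polynomial, $A_a\pi$ is linearly independent of $A^*\pi$ for each other program $A^*$ of either model. Assumption 1 lets us choose such a $\pi$ at which the conditional laws agree.

At this $\pi$, equate the expressions (5). For each $A^*$, differentiate once in $t$ along a direction orthogonal to $A^*\pi$ but not to $A_a\pi$. This gives $\mathrm{cum}_m(\xi_a\mid\pi)=0$ for all $m\ge\max(3,r+r')$, contrary to Marcinkiewicz's theorem. This last step is the classical argument of Kagan et al. (1973). ∎

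## A1.3 Proof of Theorem 3.2

**Part (a).** Assumption 2 and Bernstein's inequality for independent sub-exponential variables give $\|\langle X-M,Y\rangle\|_{\psi_1}\le C\|Y\|_F$. Counting supports and using the volume bound for nets gives $\log|\mathcal N|\le Cs\log(ep/s)$. For large $C_0$, Lemma A1.3 shows that, with the stated probability, criterion (6) is at most $C\epsilon_n$ at the true model. Hence $D_m=T_m-T_m^{\hat P}$ is bounded by $C\epsilon_n$ on $\mathcal N$, for $m_0\le m\le m_1$.

On a great circle in either argument, $D_m$ is a trigonometric polynomial of degree at most $m$. Its derivative is therefore at most $m$ times its supremum. Moving each argument to its net within the relevant sphere gives
$$\|D_m\|_{(Rs)}\le C\epsilon_n+\tfrac12\|D_m\|_{(Rs)}.$$
Lemma A1.1 yields $\Delta\le C(\epsilon_n+\zeta)$ at each of these orders.

By Lemma A1.2, every program of either model has weight at least $\underline w$ in absolute value at one of them. When $C(\epsilon_n+\zeta)<\underline w$, its partner has nonzero weight, and $d_a\le C(\epsilon_n+\zeta)/\underline w$. The pairing is thus a bijection between the two sets of programs with the required error.

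**Part (b).** The sparse Varshamov–Gilbert bound provides a set $\mathcal Z$ of at least two unit vectors in $\mathbb R^{p-1}$, each with at most $s-1$ nonzero entries. Their pairwise distances are at least $c$, and $\log|\mathcal Z|\ge cs\log(ep/s)$. For $0<\theta\le1/2$ and $z\in\mathcal Z$, set
$$A_z=K^{-1/2}\begin{pmatrix}\sqrt{1-\theta^2}\\ \theta z\end{pmatrix}\mathbf 1^\top,\qquad X=\xi A_z+G.$$
Here $\xi$ satisfies Assumption 2(i), and $G$ has independent $N(0,\gamma^2)$ entries. These models lie in $\mathcal P(s,0)$, and $\mathrm{dist}(A_z,A_{z'})=\theta\|z-z'\|$.

Conditioning on the activities bounds the Kullback–Leibler divergence between any two sorted samples by
$$n\,\mathbb E(\xi^2)\,\|A_z-A_{z'}\|_F^2/(2\gamma^2)\le8n\theta^2.$$
Birgé's form of Fano's inequality (Massart, 2007, Chapter 2) states that, among $N\ge2$ laws with pairwise divergences at most $\mathcal D$, every test has worst-case success probability at most $\max\{2e/(2e+1),\mathcal D/\log N\}$. Take $\theta$ to be a small constant multiple of $\epsilon_n$. An estimator with loss below half the minimum separation identifies $z$, which proves the claim. ∎

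## A1.4 Proof of Corollary 3.3

Put $W=I-B$. As $1\le\|L_v\|_F\le\kappa$, the activities $\|L_v\|_F\varepsilon_v$ satisfy Assumption 2(i) with $\kappa\gamma$ in place of $\gamma$. The bounds on $\|L\|$ and $\|W\|$ give Assumption 2(ii) with $\Lambda=\kappa^2$ and $\delta=\kappa^{-2}/2$.

For sparsity, we use polynomial approximation of an inverse, as in Demko et al. (1984):
$$L=\kappa^{-2}\sum_{i\ge0}(I-\kappa^{-2}W^\top W)^iW^\top.$$
The sum of the first $N$ terms has at most $(d+1)^{2N}$ nonzero entries per column. The remainder has norm at most $\kappa^3(1-\kappa^{-4})^N$. So Assumption 2(iii) holds with
$$s=\min\{p,(d+1)^{2N}\},\qquad\zeta=\kappa^3(1-\kappa^{-4})^N.$$
Choose the largest $N$ with $(d+1)^{2N}\le(n/\log p)^{1/2}$. Theorem 3.2 then gives loss at most $\epsilon=C(\log p/n)^c$ with probability at least $1-1/p$.

Thus $\|\hat L_v-c_vL_{\iota(v)}\|_F\le\kappa\epsilon$ for some scalars $c_v$ and a permutation $\iota$. If $\kappa\epsilon<1$, the $v$th coordinate gives $L_{v\iota(v)}\ne0$. As in Section A1.2, $\iota$ is the identity. The same coordinate then gives $|c_v-1|\le\kappa\epsilon$, so $\|\hat L_v-L_v\|_F\le2\kappa^2\epsilon$.

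Finally, $\hat B-B=(I-\hat B)(\hat L-L)W$. We have $\|I-\hat B\|\le\kappa$, and each column of $W$ has $\ell_1$ norm at most $\kappa\sqrt{d+1}$. The result follows. ∎

## A1.5 Proof of Theorem 3.4

We argue by induction over the rounds. Step 1 shows that source nodes are accepted. Step 2 shows that every accepted node is estimated accurately, even if it is not a source. Step 3 derives the stated bounds.

Write $w_b=\mathrm{cum}_6(\varepsilon_b)$ and $\tau_0=\sqrt{\log p/n}$. Under Assumption 3, $\nu\le w_b\le C$ and $\|L\|_{\max}\le C$, and each row of $L$ has at most $h$ nonzero entries. By Lemma A1.3, with probability at least $1-1/p$, all arrays $\hat{\mathbf c}_{vv'}$ and all $\hat T_2(e_j,e_k)$ have error at most $C\tau_0$. We work on this event. In Steps 1 and 2, constants are independent of $\Theta$ provided that $\Theta\tau_h$ is small. The sample size condition ensures this once $\Theta$ is fixed.

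We claim that after round $\ell$:

1. $U$ contains every node with fewer than $\ell$ proper ancestors.
2. For $b\in U$, the support of $\hat L_b$ lies in that of $L_b$, and both $|\hat w_b-w_b|$ and $\|\hat L_b-L_b\|_{\max}$ are at most $2\Theta\tau_\ell$.

Both claims are trivial for $\ell=0$. Assume them for $\ell-1$, and put $\tau=\tau_\ell$.

**Step 1.** Fix $v=(j,k)\notin U$ and $v'=(j',k')$. Let $\alpha_b,\beta_b,\chi_b,\vartheta_b$ be the entries of $L_b$ at $(j,k),(j',k),(j,k'),(j',k')$, respectively. Let $\mathbf c^0_{vv'}$ be the array of
$$\sum_{b\notin U}w_b(\alpha_b+\beta_by+\chi_bz+\vartheta_byz)^6.\tag{S3}$$
Each of the nine coefficients of the $b$th term is divisible by $\alpha_b^2$. So at most $h$ true terms contribute at $v$. By support containment, the same holds for the estimated terms. Consequently,
$$\|\mathbf c_{vv'}-\mathbf c^0_{vv'}\|_{\max}\le C\tau_0+C\Theta\tau_{\ell-1}\le C\tau/\Theta.\tag{S4}$$

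The array $\mathbf c^0_{vv'}$ is bounded, and its constant term is at least $w_v\ge\nu$. Near such arrays, the quantities in (7) and the defect are bounded and Lipschitz.

If $v$ has fewer than $\ell$ proper ancestors, each of them has fewer than $\ell-1$ and so lies in $U$. Only $b=v$ then contributes to $\mathbf c^0_{vv'}$, whose defect is zero. For large $\Theta$, (S4) shows that $v$ is accepted. This proves claim 1.

**Step 2.** Let $v$ be any accepted node. By (S4), for each $v'$, the array $\mathbf c^0_{vv'}$ is within $2\tau$ of that of the fitted sixth power. Apply to both polynomials the linear transformation
$$\sum c_{il}y^iz^l\ \longmapsto\ \sum c_{il}y^iz^l(1-\hat\beta y)^{6-i}(1-\hat\chi z)^{6-l}.$$
It acts on the nine coefficients by a bounded linear map. It turns the fitted polynomial into $\hat w(1+\hat\vartheta^\circ yz)^6$, where $\hat\vartheta^\circ=\hat\vartheta-\hat\beta\hat\chi$. In (S3), it replaces $\beta_b,\chi_b,\vartheta_b$ by
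$$\beta_b^\circ=\beta_b-\hat\beta\alpha_b,\qquad\chi_b^\circ=\chi_b-\hat\chi\alpha_b,\qquad\vartheta_b^\circ=\vartheta_b-\hat\chi\beta_b-\hat\beta\chi_b+\hat\beta\hat\chi\alpha_b.$$
Put $\varphi_b=\beta_b^\circ\chi_b^\circ$ and $\varrho_b=\vartheta_b^\circ-\hat\vartheta^\circ\alpha_b$, so that
$$\vartheta_b-\hat\vartheta\alpha_b=\varrho_b+\hat\chi\beta_b^\circ+\hat\beta\chi_b^\circ.\tag{S5}$$

Below, $\approx$ means equality within $C\tau$. Sums run over the at most $h$ nodes $b\notin U$ with $\alpha_b\ne0$. Because $w_b\ge\nu$, comparing coefficients of $y^2$ and $z^2$ gives
$$\alpha_b^4\{(\beta_b^\circ)^2+(\chi_b^\circ)^2\}\le C\tau,\qquad\text{and hence}\qquad\alpha_b^4|\varphi_b|\le C\tau.\tag{S6}$$
The coefficient of $yz$ is $\sum w_b(6\alpha_b^5\vartheta_b^\circ+30\alpha_b^4\varphi_b)$. Comparing coefficients of $1,y,z,yz$ and using (S6) therefore gives
$$\sum w_b\alpha_b^6\approx\hat w,\qquad\sum w_b\alpha_b^5\beta_b^\circ\approx0,\qquad\sum w_b\alpha_b^5\chi_b^\circ\approx0,\qquad\sum w_b\alpha_b^5\varrho_b\approx0.\tag{S7}$$
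The coefficient of $y^2z^2$, divided by 15, gives
$$\sum w_b\{\alpha_b^4(\vartheta_b^\circ)^2+8\alpha_b^3\varphi_b\vartheta_b^\circ+6\alpha_b^2\varphi_b^2\}\approx\hat w(\hat\vartheta^\circ)^2.$$
Substituting $\vartheta_b^\circ=\varrho_b+\hat\vartheta^\circ\alpha_b$ in the first term and using (S7), we obtain
$$\sum w_b\alpha_b^4\varrho_b^2+\sum w_b(8\alpha_b^3\varphi_b\vartheta_b^\circ+6\alpha_b^2\varphi_b^2)\approx0.$$

A term of the second sum can be negative only if $|\varphi_b|\le C|\alpha_b|$. Its magnitude is then at most
$$C|\alpha_b|^3|\varphi_b|=C(\alpha_b^4|\varphi_b|)^{4/5}(|\varphi_b|/|\alpha_b|)^{1/5}\le C\tau^{4/5}.$$
Thus $\alpha_b^4\varrho_b^2\le C\tau^{4/5}$. With (S5) and (S6), this yields
$$\alpha_b^2|\vartheta_b-\hat\vartheta\alpha_b|\le C\tau^{2/5}.\tag{S8}$$

Let $b\notin U$ be a proper ancestor of $v$, and take $v'=b$. Then $\alpha_v=1$, $\vartheta_v=L_{bv}=0$ and $\vartheta_b=L_{bb}=1$. Applying (S8) to the term $v$ gives $|\hat\vartheta|\le C\tau^{2/5}$. Applying it to the term $b$ then gives $\alpha_b^2\le C\tau^{2/5}$, that is, $|\alpha_b|^5\le C\tau$.

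Since $\alpha_b=L_{vb}$ does not depend on $v'$, this bound holds for every $v'$. All terms in (S7) other than $b=v$ are therefore $O(\tau)$. Hence $\hat w\approx w_v$ and $\beta_v^\circ\approx\chi_v^\circ\approx\varrho_v\approx0$. By (S5), $|\hat\vartheta-L_{v'v}|\le C\tau$. For $\Theta\ge C$, thresholding sets every true zero to zero and leaves error at most $2\Theta\tau$. This proves claim 2.

**Step 3.** After $h$ rounds, all nodes are accepted and $\|\hat L-L\|_{\max}\le C\tau_0$. The set consisting of $v$ and its ancestors is closed under taking ancestors. Row $v$ of $L^{-1}$ or $\hat L^{-1}$ is therefore obtained by inverting a bounded unit triangular submatrix of size at most $h$. This operation is Lipschitz, which proves the bound for $\hat B$.

If $G=0$, the variances $q_b=\mathrm{Var}(\varepsilon_b)$ solve $\sum_bL_{vb}^2q_b=T_2(e_j,e_k)$. The same triangular argument gives $|\hat q_b-q_b|\le C\tau_0$. Moreover,
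$$\nu\le C\,\mathbb E\varepsilon_b^6\le Cq_b^{1/2}(\mathbb E\varepsilon_b^{10})^{1/2},$$
so $q_b\ge c$ and $\hat\Sigma$ is positive definite. Each entry of $\hat\Sigma-\Sigma$ is a sum of at most $h$ terms of size $C\tau_0$. Each row of this symmetric matrix has at most $hs_p$ nonzero entries. Both covariance bounds follow. ∎

## A1.6 Proof of Lemma A1.1

Step 1 chooses a point at which only boundedly many programs are large. Step 2 finds a direction that separates them. Step 3 constructs linear functionals, in the manner of Prony's method, that isolate one pair among them and annihilate the $P_k$. Step 4 absorbs the contribution of all remaining programs.

Constants $c,C$ in this section depend only on $K,\Lambda,\delta$, and not on $m$. Since $\Delta\le3\bar w$, we may assume that $\zeta$ is below a small constant.

We repeatedly use the following fact.

**(F)** Given a bounded number of linear maps $H_i$ on a Euclidean space of bounded dimension, and a unit vector $y_0$, there is a unit vector $y$ with $\|y-y_0\|\le\eta$ and $\|H_iy\|\ge c\|H_i\|_F$ for all $i$.

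Indeed, in dimension $k$, failure for a nonzero $H_i$ implies $|v_i^\top y|<c\sqrt k$, where $v_i$ is a leading right singular vector. The total spherical measure of these bands tends to zero with $c$. The cap around $y_0$ has fixed positive measure.

**Step 1.** Fix a pair $a$ attaining $\Delta$. Set the rows of $A_a$ outside its core to zero, and let $u_0$ be a leading left singular vector of the result. Then $\|A_a^\top u_0\|\ge1/(2\sqrt K)=7\eta$.

Call a pair *near* if one of its matrices satisfies $\|A^\top u_0\|\ge\eta$, and *far* otherwise. Applying (S1) with $Y=u_0e_k^\top$ shows that the number $N$ of near pairs is at most $N_0=\lceil4K\Lambda/\eta^2\rceil$. Let $\mathcal A$ be the set of matrices in near pairs, and let $S$ be the union of their cores. With $R=2N_0$, we have $|S|\le Rs$.

For $A\in\mathcal A$, let $\bar A$ be $A$ with the rows outside $S$ set to zero. Let $V$ be the span of $u_0$ and all columns of these $\bar A$. It has bounded dimension, its elements are supported on $S$, and $t^\top A=t^\top\bar A$ for $t\in V$.

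For $A\in\mathcal A$ and $k\in\mathcal K$, the maps $A^\top$ and $(I-e_ke_k^\top)A^\top$, restricted to $V$, have Frobenius norms at least $1/2$ and $\delta/2$. By (F), choose a unit $u\in V$ with $\|u-u_0\|\le\eta$ and
$$\|A^\top u\|\ge c,\qquad\|(I-e_ke_k^\top)A^\top u\|\ge c.\tag{S9}$$

For $A,A^*\in\mathcal A$, let $H=H(A,A^*)$ be $\bar A^*$ minus the multiple of $\bar A$ that makes $H^\top u$ orthogonal to $A^\top u$. By (F), choose a unit $\pi_0$ within $\eta$ of $A_a^\top u/\|A_a^\top u\|$ such that, with $\alpha(A)=u^\top A\pi_0$,
$$|\alpha(A)|\ge c,\qquad|\pi_{0k}|\ge c,\qquad\|H\pi_0\|\ge c\|H\|_F\tag{S10}$$
for all $A\in\mathcal A$, all $k$ and all these $H$. The choices of $u$ and $\pi_0$, together with $d_a<\eta$, give
$$\alpha(A_a)\ge4\eta,\qquad\alpha(A'_a)\ge4\eta,\qquad|\alpha(A)|\le2\eta\ \text{ for $A$ in a far pair}.\tag{S11}$$

**Step 2.** For $A,A^*\in\mathcal A$, put $Q=\bar A^*/\alpha(A^*)-\bar A/\alpha(A)$. Then
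$$\alpha(A^*)Q=H-\{\alpha(H)/\alpha(A)\}\bar A.$$
By orthogonality, $|\alpha(H)|\le\|H^\top u\|\le\|Q^\top u\|$. The identity also gives $\|H\pi_0\|\le\|Q\pi_0\|+C|\alpha(H)|$. Using (S10), we conclude that
$$\|Q\|_F\le C(\|Q\pi_0\|+\|Q^\top u\|).\tag{S12}$$

Apply (F) on $V\times\mathbb R^K$ to all the functionals
$$(t,\pi)\mapsto t^\top Q\pi_0+u^\top Q\pi,\qquad(t,\pi)\mapsto\{A^\top u/\alpha(A)-e_k/\pi_{0k}\}^\top\pi\quad(k\in\mathcal K).$$
The first has norm at least $c\|Q\|_F$, by (S12) and because $Q\pi_0\in V$. The second has norm at least $c$ by (S9). Let $(t_1,\pi_1)$ be the resulting unit vector. Define
$$\lambda(A)=\frac{t_1^\top A\pi_0}{\alpha(A)},\qquad\mu(A)=\frac{u^\top A\pi_1}{\alpha(A)},\qquad\omega(A)=\frac{t_1^\top A\pi_1}{\alpha(A)},\qquad\sigma=\lambda+\mu,$$
and let $g(\mu)=\prod_{k\in\mathcal K}(\mu-\pi_{1k}/\pi_{0k})$.

These quantities are bounded on $\mathcal A$. By construction, $|g(\mu(A))|\ge c$ and $|\sigma(A)-\sigma(A^*)|\ge c\|Q\|_F$. Each of $\lambda,\mu,\omega$ changes by at most $\|Q\|_F$ between $A$ and $A^*$. Hence
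$$\|(\lambda,\mu,\omega)(A)-(\lambda,\mu,\omega)(A^*)\|\le C|\sigma(A)-\sigma(A^*)|.\tag{S13}$$

For unit matrices and scalars $|x|,|y|\ge1$, we have $\|xA-yA^*\|_F\ge\mathrm{dist}(A,A^*)$. Since $|\alpha|\le1$ and $\|A-\bar A\|_F\le\zeta$ on $\mathcal A$, it follows that
$$|\sigma(A)-\sigma(A^*)|\ge c\,\mathrm{dist}(A,A^*)-C\zeta.\tag{S14}$$
For small $\zeta$, the values of $\sigma$ on different near pairs thus differ by at least $c$.

**Step 3.** Let $f$ be a polynomial of degree less than $2N$, and let $|f|$ be its largest absolute coefficient. Expand
$$g(\mu)f(\lambda+\mu)=\sum_{i,l}\phi_{il}\lambda^i\mu^l.$$
The total degree is at most $q=2N_0+K$, and $|\phi_{il}|\le C|f|$. For $m\ge q+3$, define
$$\mathcal L_f(T)=\sum_{i,l}\phi_{il}\binom mi^{-1}\binom ml^{-1}[y^iz^l]\,T(u+yt_1,\pi_0+z\pi_1),$$
where brackets extract a coefficient. If $T=\pi_k^mP_k(t)$ with $k\in\mathcal K$, the terms with a given $i$ sum to a multiple of $\sum_l\phi_{il}(\pi_{1k}/\pi_{0k})^l$. This sum vanishes by the definition of $g$. Thus $\mathcal L_f$ annihilates every within-cell-type term.

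Put $F_f(A)=\mathcal L_f\{(t^\top A\pi)^m\}$. With $(m)_i$ the falling factorial, the multinomial theorem gives
$$F_f(A)=\alpha^m\sum_{i,l}\phi_{il}\sum_{j=0}^{\min(i,l)}\binom ij\binom lj j!\,\frac{(m)_{i+l-j}}{(m)_i(m)_l}\,\lambda^{i-j}\mu^{l-j}\omega^j.\tag{S15}$$
The numerical coefficient in the inner sum is $1+O(1/m)$ for $j=0$, and $O(1/m)$ for $j\ge1$. Therefore, on $\mathcal A$,
$$F_f(A)=\alpha(A)^mg(\mu(A))\,\tilde f(A),\qquad\tilde f(A)=f(\sigma(A))+m^{-1}\psi_f(A).$$
Here $\psi_f$ is linear in $f$. By (S13) and $|g|\ge c$, it satisfies
$$|\psi_f(A)|\le C|f|,\qquad|\psi_f(A)-\psi_f(A^*)|\le C|f|\,|\sigma(A)-\sigma(A^*)|.\tag{S16}$$

Consider the linear map that sends $f$ to the $2N$ numbers
$$\tilde f(A_b),\qquad\frac{\tilde f(A'_b)-\tilde f(A_b)}{\sigma(A'_b)-\sigma(A_b)},\qquad b\text{ near}.$$
If a denominator vanishes, so does its numerator by (S16), and we use the derivative $f'(\sigma(A_b))$ in place of the quotient.

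Without the term $\psi_f/m$, this map is a Vandermonde matrix with first divided differences, and its entries are bounded. Its determinant is, up to sign, the product of the differences between $\sigma$-values belonging to different pairs. It therefore has a bounded inverse. By (S16), the omitted term changes the matrix by $O(1/m)$. So the full map has a bounded inverse for all large $m$.

We can thus choose $f_0,f_1$ with $|f_0|,|f_1|\le C$ such that $\tilde f_0$ and $\tilde f_1$ vanish on every near pair other than $a$, and
$$\tilde f_0(A_a)=\tilde f_0(A'_a)=1,\qquad\tilde f_1(A_a)=0,\qquad\tilde f_1(A'_a)=\sigma(A'_a)-\sigma(A_a).$$

**Step 4.** Let $f\in\{f_0,f_1\}$. The polynomial $D(u+yt_1,\pi_0+z\pi_1)$ has degree at most $m$ in each variable. It is bounded by $4^m\|D\|_{(Rs)}$ on $[-1,1]^2$. Hence $|\mathcal L_f(D)|\le C_m\|D\|_{(Rs)}$.

As a polynomial in $A$, each term of (S15) is a bounded multiple of $\alpha(A)^{m-k}$ times $k\le q$ linear functionals of norm at most one. For a far pair $b$, put $\alpha_b^*=\max\{|\alpha(A_b)|,|\alpha(A'_b)|\}$. On the segment from $A_b$ to $A'_b$, we then have
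$$|F_f|+\|\nabla F_f\|_F\le Cm(\alpha_b^*)^{m-q-1}.$$
By (S11), $\alpha_b^*\le2\eta$, and by (S1), $\sum_b(\alpha_b^*)^2\le4\Lambda$. Consequently,
$$\sum_{b\text{ far}}|w_bF_f(A_b)-w'_bF_f(A'_b)|\le Cm\Delta\sum_{b\text{ far}}(\alpha_b^*)^{m-q-1}\le Cm(2\eta)^m\Delta.$$

Write $\mathcal E=C_m\|D\|_{(Rs)}+Cm(2\eta)^m\Delta$. Let $\Omega=\alpha(A_a)^mg(\mu(A_a))$, and define $\Omega'$ likewise from $A'_a$. Both are at least $c(4\eta)^m$ in absolute value. The choices $f_0$ and $f_1$ give
$$|w_a\Omega-w'_a\Omega'|\le\mathcal E,\qquad|w'_a\Omega'|\,|\sigma(A'_a)-\sigma(A_a)|\le\mathcal E.\tag{S17}$$
Since $\sigma$ is bounded, the second inequality also holds with $w_a\Omega$ on the left and $C\mathcal E$ on the right. By (S14),
$$\max(|w_a|,|w'_a|)\,d_a\le C(4\eta)^{-m}\mathcal E+C\bar w\zeta.\tag{S18}$$

Suppose $\alpha(A_a)\ge\alpha(A'_a)$; the other case is symmetric. Both $\alpha$ and $g(\mu)$ change by at most $Cd_a$ within the pair, so $|\Omega'/\Omega-1|\le Cmd_a$. The first inequality in (S17) then gives
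$$|w_a-w'_a|\le C(4\eta)^{-m}\mathcal E+Cm|w'_a|d_a.$$
Combining this with (S18), we arrive at
$$\Delta\le C_m\{\|D\|_{(Rs)}+\bar w\zeta\}+Cm^22^{-m}\Delta.$$
Choose $m_0$ so that Step 3 applies and $Cm^22^{-m}\le1/2$ for all $m\ge m_0$. The lemma follows. ∎

## A1.7 Proofs of Lemmas A1.2 and A1.3

**Lemma A1.2.** If the claim fails, there are admissible activities $\xi_N$ with $|\mathrm{cum}_m(\xi_N)|\le1/N$ for $m_0\le m\le N$. Their uniform sub-exponential bound gives a subsequence that converges in Wasserstein-1 distance and in all moments to a sub-exponential law. Every cumulant of the limit of order at least $m_0$ vanishes. The limit is therefore Gaussian, which contradicts the lower bound $\nu$. ∎

**Lemma A1.3.** Fix $(t,\pi)\in\mathcal T$, an order $m$, and a block of size $n'=\lfloor n/J\rfloor$. By Assumption 1, the monomials of each degree $l\le m_1$ have a positive definite population Gram matrix. For $n'\ge C$, the inverses of all these sample Gram matrices are bounded with probability at least $0.99$.

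Let $z_i=t^\top(X_i-M)\pi_i$. Then $\mathbb E(z_i^l\mid\pi_i)$ is a homogeneous polynomial of degree $l$ with bounded coefficients, and $\mathbb E(z_i^{2l}\mid\pi_i)\le C$. By Chebyshev's inequality, least squares applied to $z_i^l$ estimates these coefficients with error $O_P(n'^{-1/2})$.

The residuals satisfy $\hat z_i=z_i-b^\top\pi_i$, where $b$ is the error of the mean regression and $\|b\|=O_P(n'^{-1/2})$. Hence
$$\frac1{n'}\sum_i|\hat z_i^l-z_i^l|\le\frac{l\|b\|}{n'}\sum_i(|z_i|+\|b\|)^{l-1}=O_P(n'^{-1/2}).$$
All these bounds are uniform under the hypotheses of the lemma.

A cumulant is a fixed polynomial in the central moments. So the block estimate has error at most $C/\sqrt{n'}$ with probability at least $3/4$. By Hoeffding's inequality, at least half of the independent blocks fail with probability at most $e^{-J/8}$. A union bound over $\mathcal T$ and $m$ completes the proof. ∎
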